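# Compressed Single-Point Zeroth-Order Optimization with Agent-Specific Momentum: Near-Minimax Rates for Every Noise and Smoothness Profile

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies distributed nonconvex optimization in which each of $n$ agents observes one noisy function value per round and exchanges compressed messages. For this problem, Chen et al. (2025) obtained the rate $\mathcal O(T^{-1/4})$. We let agent $i$ set its smoothing radius and its momentum according to its own noise level $\sigma_i$ and smoothness constant $L_i$. The resulting rate is $\mathcal O((d^2\mathcal H^4\Delta/(nT))^{1/3})$, where $d$ is the dimension, $\Delta$ is the initial gap, and $\mathcal H\le\frac1n\sum_i\sigma_i^{1/2}L_i^{3/4}$. With a common smoothness constant, the noise enters through its power mean of order $1/2$ instead of its root mean square. This saves a factor of up to order $n^3$ in rounds over every method that works with averaged function values. A lower bound shows that, for every profile $(\sigma_i,L_i)$, the rate is optimal up to a logarithmic factor when $d\gtrsim\ln^2T$.

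## 1. Introduction

In many networked systems, agents must minimize a sum of costs that they can measure but cannot differentiate. The environment may change between measurements, so a random sample cannot be evaluated twice. The agents may also differ widely, both in the accuracy of their measurements and in the curvature of their costs.

Single-point zeroth-order (ZO) methods estimate gradients from such measurements (Flaxman et al., 2005). For one agent and a smooth nonconvex objective, Akhavan et al. (2024) bounded the expected squared gradient norm by $\mathcal O((d^2/T)^{1/3})$. For networks, Mhanna and Assaad (2023) obtained an exponent arbitrarily close to $1/3$, assuming bounded iterates and exact communication. Their bound does not decrease with $n$.

Limited bandwidth is commonly handled by compressed gossip (Koloskova et al., 2019), which Singh et al. (2021) combined with momentum. Wang et al. (2025) proved linear speedup for a compressed ZO method that evaluates each sample twice. For single-point queries, Chen et al. (2025) proposed the CMSPZO algorithm. Their bounds are $\mathcal O(T^{-1/4})$ for the squared gradient norm and $\mathcal O(T^{-3/4})$ for the consensus error.

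These single-point methods give all agents the same parameters. With stochastic gradients, Chen, Wei and Luo (2026) showed that unequal sampling yields a complexity governed by the arithmetic mean of the noise levels. For single-point queries, we show that a smaller mean is attainable even with equal sampling. The contributions are the following.

- We prove the rate $\mathcal O((d^2\mathcal H^4\Delta/(nT))^{1/3})$ and consensus error $\mathcal O(T^{-4/3})$, for every connected graph and contractive compressor. Function values need not be bounded, and local costs may be nonsmooth if their average is smooth.
- The rate is never worse, up to a constant, than the centralized rate of Akhavan et al. (2024) for the averaged oracle. It can be better by an arbitrarily large factor.
- We prove a lower bound for each individual profile, valid even with unlimited communication. It matches the upper bound up to a logarithmic factor that depends on neither $d$ nor $T$.
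- If a total query budget can be divided freely among equally smooth agents, the relevant power mean has order $2/5$. This is also optimal up to a logarithmic factor.

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. A bar denotes the average over agents. A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $\sigma_{[p]}=(\frac1n\sum_i\sigma_i^p)^{1/p}$. The letters $c,C$ denote positive absolute constants. The constant $\tilde c$ may depend on the problem constants, but not on $d$ or the number of queries.

## 2. Preliminaries and problem formulation

### 2.1 Problem Formulation

The agents start from a common point $x_0$ and seek a stationary point of
$$f(x)=\frac1n\sum_{i=1}^nF_i(x),\qquad F_i(x)=\mathbb E_{\xi_i}[f_i(x,\xi_i)],\qquad x\in\mathbb R^d .$$

**Assumption 1.** Each $F_i$ is $G$-Lipschitz, and $f(x_0)-\inf f\le\Delta$.

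**Assumption 2.** The function $f$ is $L$-smooth, and $F_i$ is $L_i$-smooth with $L_i\in(0,\infty]$. The value $L_i=\infty$ imposes no condition. Without loss of generality, $0<L\le\frac1n\sum_iL_i$.

### 2.2 Graph Theory

**Assumption 3.** The mixing matrix $\mathbf W=[w_{ij}]$ is symmetric, doubly stochastic and supported on the communication graph. Its spectral gap $\delta=1-\|\mathbf W-\frac1n\mathbf 1\mathbf 1^\top\|$ is positive.

### 2.3 Zeroth-Order Optimization

In one round, agent $i$ chooses one point $y_i$ and observes $Y_i(y_i)=F_i(y_i)+e_i$. The error $e_i$ includes both the effect of a fresh sample and any measurement noise.

**Assumption 4.** Conditionally on everything that precedes the answers of a round, including the query points, $\mathbb E[e_i]=0$, $\mathbb E[e_i^2]\le\sigma_i^2$, and $\mathbb E[e_ie_j]=0$ for $i\ne j$. Here $\sigma_i>0$.

**Remark 1.** The setting of Chen et al. (2025) is covered. In their notation, take $G=L_{f_1}$, $L_i=L=L_{f_2}$ and $\sigma_i^2=2(\gamma_1+\vartheta_1)$.

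Given a radius $\gamma_i$, agent $i$ independently draws $u_i$ uniformly from the unit sphere. It averages two single-point estimates from consecutive rounds:
$$g_i(x)=\frac d{2\gamma_i}\big(Y_i(x+\gamma_iu_i)-Y_i(x-\gamma_iu_i)\big)u_i. \tag{1}$$
The two queries do not share a sample. Let $\tilde F_i(x)=\mathbb E[F_i(x+\gamma_iv)]$, with $v$ uniform in the unit ball, and let $\tilde f=\frac1n\sum_i\tilde F_i$.

**Lemma 1.** The gradient $\nabla\tilde F_i$ is bounded by $G$ and is $\min\{L_i,dG/\gamma_i\}$-Lipschitz. Suppose $G\gamma_i\le\sigma_i$. Then, given the past, the deviations $g_i(x_i)-\nabla\tilde F_i(x_i)$ are centered, are uncorrelated across agents, and have second moments at most $3d^2\sigma_i^2/(2\gamma_i^2)$.

### 2.4 Compression Operators

**Definition 1.** A compressor is a possibly random map $\mathcal C$ with $\mathbb E\|\mathcal C(x)-x\|^2\le(1-\omega)\|x\|^2$ for all $x$, where $\omega\in(0,1]$. Each call uses fresh randomness.

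## 3. Main results

Section 3.1 describes the algorithm, Section 3.2 establishes its rate, and Section 3.3 gives the lower bound. All proofs are in the Appendix.

### 3.1 Algorithm Description

Momentum reduces variance at the price of a lag (see, e.g., Cutkosky and Mehta, 2020). With step size $\eta$ and momentum $1-\alpha_i$, agent $i$ contributes a bias proportional to $L_i\gamma_i$, a lag proportional to $L_i\eta/\alpha_i$, and a variance proportional to $\alpha_i\sigma_i^2/\gamma_i^2$.

Suppose the radius $\gamma_i$ and the memory $1/\alpha_i$ are both proportional to a number $s_i$. The three contributions then scale as $L_is_i$, $L_is_i$ and $\sigma_i^2/s_i^3$, which suggests $s_i^4=\sigma_i^2/L_i$. Thus a noisy agent should probe farther and remember longer. Treating summands on different time scales is in the spirit of gradient sliding (Lan, 2016).

Local curvatures may also cancel in the average. To account for this, choose $\theta>0$ such that the numbers $a_i=\min\{L_i,\theta\sigma_i^2\}$ have mean $L$. Such a $\theta$ exists by continuity. Define
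$$s_i=\Big(\frac{\sigma_i^2}{a_i}\Big)^{1/4},\qquad \mathcal H=\frac1n\sum_{i=1}^na_is_i=\frac1n\sum_{i=1}^n\sigma_i^{1/2}a_i^{3/4}. \tag{2}$$
Given a step size $\eta$ and a base radius $\gamma_g$, set
$$\gamma_i=\gamma_gs_i,\qquad \alpha_i=\frac{9\eta\mathcal H}{s_i},\qquad \beta_i=1-\alpha_i,\qquad \gamma_x=\frac{\omega\delta}{24}. \tag{3}$$

**Algorithm 1** (run by every agent $i$).

1. Set $x_{i,0}=\hat x_{i,0}=x_0$. Let $m_{i,-1}$ be the average of $T$ successive estimates $g_i(x_0)$.
2. For $t=0,\dots,T-1$:
   - Set $m_{i,t}=\beta_im_{i,t-1}+\alpha_ig_i(x_{i,t})$ and $x_{i,t+\frac12}=x_{i,t}-\eta m_{i,t}$.
   - Send $q_{i,t}=\mathcal C(x_{i,t+\frac12}-\hat x_{i,t})$ to the neighbors.
   - Set $\hat x_{j,t+1}=\hat x_{j,t}+q_{j,t}$ for $j=i$ and for each neighbor $j$.
   - Set $x_{i,t+1}=x_{i,t+\frac12}+\gamma_x\sum_jw_{ij}(\hat x_{j,t+1}-\hat x_{i,t+1})$.

Each agent makes $4T$ queries and sends $T$ compressed vectors. The communication step is that of Koloskova et al. (2019), as in CMSPZO.

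### 3.2 Supporting Lemmas

Throughout this subsection, Assumptions 1–4 hold and
$$1/T\le\alpha_i\le1,\qquad G\gamma_i\le\sigma_i\qquad\text{for all }i. \tag{4}$$
Put
$$V=\frac{27d^2\eta\mathcal H^2}{n\gamma_g^2},\qquad \chi=\frac{7200\,\eta^2(G^2+nV)}{\omega^2\delta^4},\qquad \ell=\max_i\min\Big\{L_i,\frac{dG}{\gamma_i}\Big\}.$$
Define the noise $z_{i,t}$ in the momentum, and a noiseless momentum $\tilde m_t$ along the average iterates, by
$$m_{i,t}=\beta_i^{t+1}\nabla\tilde F_i(x_0)+\sum_{k=0}^t\alpha_i\beta_i^{t-k}\nabla\tilde F_i(x_{i,k})+z_{i,t}, \tag{5}$$
$$\tilde m_t=\frac1n\sum_{i=1}^n\Big(\beta_i^{t+1}\nabla\tilde F_i(x_0)+\sum_{k=0}^t\alpha_i\beta_i^{t-k}\nabla\tilde F_i(\bar x_k)\Big). \tag{6}$$

**Lemma 2** (Noise). $\mathbb E\|\bar z_t\|^2=n^{-2}\sum_i\mathbb E\|z_{i,t}\|^2\le V$.

**Lemma 3** (Consensus error). For every $t$, $\frac1n\sum_i\mathbb E\|x_{i,t}-\bar x_t\|^2\le\chi$.

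**Lemma 4** (Bias and lag). For all $x$, $\|\nabla\tilde f(x)-\nabla f(x)\|\le3\gamma_g\mathcal H$. Moreover,
$$\sum_{t=0}^{T-1}\|\tilde m_t-\nabla\tilde f(\bar x_t)\|^2\le\frac19\sum_{t=0}^{T-1}\|\bar m_t\|^2 .$$

These estimates give the convergence result.

**Theorem 1.** Under Assumptions 1–4 and (4), Algorithm 1 satisfies
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar x_t)\|^2\le\frac{2\Delta}{\eta T}+36\gamma_g^2\mathcal H^2+\frac{108d^2\eta\mathcal H^2}{n\gamma_g^2}+4\ell^2\chi. \tag{7}$$

**Remark 2.** For a fixed radius and $\eta\propto\sqrt{n/T}$, the bound is $\mathcal O(\gamma_g^2)+\mathcal O(1/\sqrt{nT})+\mathcal O(1/T)$. The network affects only the last term.

Balancing the first three terms of (7) yields the main rate.

**Corollary 1.** Let
$$\varepsilon=\Big(\frac{d^2\mathcal H^4\Delta}{nT}\Big)^{1/3},\qquad \gamma_g=\frac{\sqrt\varepsilon}{\mathcal H},\qquad \eta=\frac{\Delta}{\varepsilon T}.$$
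If $T\ge\tilde c\,d^2$, then (4) holds and
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar x_t)\|^2\le150\Big(\frac{d^2\mathcal H^4\Delta}{nT}\Big)^{1/3}. \tag{8}$$
The consensus error is $\mathcal O(T^{-4/3})$ at every iteration. Explicit conditions on $T$ are given in Section 6.5.

**Remark 3.** Hölder's inequality gives $\mathcal H^4\le L^3\sigma_{[2]}^2$. If all $L_i=L$, then $\mathcal H^4=L^3\sigma_{[1/2]}^2$.

### 3.3 Lower Bound

Define
$$A(s)=\frac1n\sum_{i:\,s_i\ge s}a_i,\qquad \underline{\mathcal H}=\max_{s>0}\,sA(s).$$

**Theorem 2.** Fix any $L$, $(L_i)$, $(\sigma_i)$ and $\Delta$. Suppose $G\ge Cn\sqrt{L\Delta}$, $T\ge\tilde c\,d^2$ and $d\ge C\ln^2T$. Consider any randomized method with $T$ query rounds and unlimited communication. There is an instance satisfying Assumptions 1, 2 and 4, with independent Gaussian errors, on which its output $x^{\rm out}$ satisfies
$$\mathbb E\|\nabla f(x^{\rm out})\|^2\ge c\Big(\frac{d^2\underline{\mathcal H}^4\Delta}{nT}\Big)^{1/3}. \tag{9}$$
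Furthermore,
$$\underline{\mathcal H}\le\mathcal H\le\Big(1+\ln\frac{\max_is_i}{\min_is_i}\Big)\underline{\mathcal H}.$$
If all $L_i=L$, then also $\mathcal H\le(1+\ln n)\underline{\mathcal H}$.

The output may be a uniformly chosen iterate, so (9) applies to the criterion in (8). The hard functions are unbounded. Optimality therefore refers to the class defined in Section 2.

**Remark 4.** Let all $L_i=L$. A method that queries a common point and uses only the average answer faces one oracle of variance $\sigma_{[2]}^2/n$. By Theorem 2 for one agent, its worst-case error is at least $cL(d^2\sigma_{[2]}^2\Delta/(nT))^{1/3}$. No such method can replace $\sigma_{[2]}$ by $\sigma_{[1/2]}$.

**Corollary 2.** Let all $L_i=L$, and let a total of $Q\ge\tilde c\,d^2$ queries be divided freely among the agents. Algorithm 1 with repeated queries attains error at most
$$CL\big(d^2\sigma_{[2/5]}^2\Delta/Q\big)^{1/3}.$$
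If $d\ge C\ln^2Q$ and $G\ge Cn\sqrt{L\Delta}$, no method improves this in the worst case by more than a factor $C(1+\ln n)^{5/3}$, even if it allocates queries adaptively.

## 4. Examples

By Corollary 1, a small error $\varepsilon$ is reached in $\mathcal O(\mathcal H^4d^2\Delta/(n\varepsilon^3))$ rounds. The centralized bound for the averaged oracle has $L^3\sigma_{[2]}^2$ in place of $\mathcal H^4$. The table gives the orders of both quantities, with $L=\frac1n\sum_iL_i$.

| Profile | $L^3\sigma_{[2]}^2$ | $\mathcal H^4$ |
|---|---|---|
| $L_i=1$, $\sigma_i=1$ | $1$ | $1$ |
| $L_i=1$, $\sigma_1=n^2$, all other $\sigma_i=1$ | $n^3$ | $1$ |
| $L_i=1$, $\sigma_i=(n/i)^p$, fixed $p\in(\frac12,2)$ | $n^{2p-1}$ | $1$ |
| $(L_i,\sigma_i)=(\tau,1)$ for half of the agents and $(1,\tau^{3/2})$ for the rest, $\tau\le1$ | $1$ | $\tau^3$ |

In each row, $\underline{\mathcal H}$ and $\mathcal H$ have the same order, so (8) is optimal up to a constant. In the second row, one agent has $n^4$ times the variance of the others, and the order of the rate is unchanged.

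## 5. Conclusion

Matching each agent's radius and momentum to its noise and curvature gives the rate $(d^2\mathcal H^4\Delta/(nT))^{1/3}$ under compressed communication. For every profile, this is optimal up to a logarithmic factor in the range of Theorem 2. Removing that factor, and attaining the rate without knowing the profile, are left open.

## 6. Appendix

### 6.1 Useful Lemmas

**Lemma 5** (Flaxman et al., 2005). For $u$ uniform on the unit sphere, $\nabla\tilde F_i(x)=\frac d{\gamma_i}\mathbb E[F_i(x+\gamma_iu)u]$.

**Lemma 6.** Let $\zeta$ be uniform on $\{\pm m^{-1/2}\}^m$, and let $Y$ have law $P_\zeta$ given $\zeta$. Write $\zeta^{(l)}$ for $\zeta$ with coordinate $l$ flipped.

(a) For fixed $y$, $\Pr(\langle\zeta,y\rangle>\|y\|/10)\le e^{-m/200}$.

(b) The mutual information satisfies $I(\zeta;Y)\le\frac12\sum_l\mathbb E\,\mathrm{KL}(P_\zeta\|P_{\zeta^{(l)}})$.

(c) Suppose an event has probability at most $p_0<1$ under the product of the marginals of $\zeta$ and $Y$. Then its probability under their joint law is at most $(I(\zeta;Y)+\ln2)/\ln(1/p_0)$.

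*Proof.* Part (a) is Hoeffding's inequality. For (b), the chain rule and independence of the coordinates give $I(\zeta;Y)\le\sum_lI(\zeta_l;Y\mid\zeta_{-l})$. The $l$-th term equals $\mathbb E\,\mathrm{KL}(P_\zeta\|\frac12P_\zeta+\frac12P_{\zeta^{(l)}})$, and convexity of KL gives the claim. Part (c) is the data-processing inequality applied to the indicator of the event. ∎

### 6.2 Proof of Lemmas 1–4

**1) Proof of Lemma 1.** Averaging preserves Lipschitz and smoothness constants. Lemma 5 gives the constant $dG/\gamma_i$ and, by symmetry of $u_i$, the mean of $g_i$.

The deviation is a centered function of $u_i$ plus $\frac d{2\gamma_i}(e_i^+-e_i^-)u_i$, where $e_i^\pm$ are the two errors. The directions are independent. Given all directions, the errors are centered and pairwise uncorrelated. Hence deviations of different agents are uncorrelated, and
$$\mathbb E\|g_i\|^2\le\frac{d^2}{4\gamma_i^2}(4G^2\gamma_i^2+2\sigma_i^2)\le\frac{3d^2\sigma_i^2}{2\gamma_i^2}.\qquad∎$$

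**2) Proof of Lemma 2.** The vector $z_{i,t}$ is a linear combination of the deviations in Lemma 1. Its coefficients are $\beta_i^{t+1}/T$ for the $T$ initial estimates and $\alpha_i\beta_i^{t-k}$ for the later ones. Their squares sum to at most $1/T+\alpha_i\le2\alpha_i$.

Deviations belonging to different times or different agents are uncorrelated. Since $\sigma_i^2/s_i^3=a_is_i$,
$$\mathbb E\|\bar z_t\|^2=\frac1{n^2}\sum_i\mathbb E\|z_{i,t}\|^2\le\frac{3d^2}{n^2}\sum_i\frac{\alpha_i\sigma_i^2}{\gamma_i^2}=\frac{27d^2\eta\mathcal H}{n^2\gamma_g^2}\sum_ia_is_i=V.\qquad∎$$

**3) Proof of Lemma 3.** Stack the agents' vectors as rows, and write $|\mathbf a|_2=(\mathbb E\|\mathbf a\|_F^2)^{1/2}$. The gradient terms in (5) form a convex combination. By Lemmas 1 and 2,
$$\eta|\mathbf m_t|_2\le\mu:=\eta\sqrt{2n(G^2+nV)}.$$
Let $P_t=|\mathbf x_t-\bar{\mathbf x}_t|_2$, $Q_t=|\mathbf x_t-\hat{\mathbf x}_t|_2$ and $\mathbf r=\mathbf x_{t+\frac12}-\hat{\mathbf x}_{t+1}$. Definition 1 gives $|\mathbf r|_2\le(1-\omega/2)(Q_t+\mu)$. The update reads
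$$\mathbf x_{t+1}=\mathbf x_{t+\frac12}+\gamma_x(\mathbf W-\mathbf I)(\mathbf x_{t+\frac12}-\mathbf r).$$
Using Assumption 3, $\|\mathbf W-\mathbf I\|\le2$ and $(\mathbf W-\mathbf I)\mathbf 1=0$, we obtain
$$P_{t+1}\le(1-\gamma_x\delta)(P_t+\mu)+2\gamma_x(Q_t+\mu),$$
$$Q_{t+1}\le2\gamma_x(P_t+\mu)+(1-\omega/2+2\gamma_x)(Q_t+\mu).$$
By (3), $2\gamma_x+8\gamma_x/\delta\le5\omega/12$. Therefore
$$P_{t+1}+\frac\delta4Q_{t+1}\le\Big(1-\frac{\omega\delta^2}{48}\Big)\Big(P_t+\frac\delta4Q_t+\frac54\mu\Big).$$
Since $P_0=Q_0=0$, we get $P_t\le60\mu/(\omega\delta^2)$. Thus $P_t^2/n\le\chi$. ∎

**4) Proof of Lemma 4.** Partition the agents into the group $\mathcal U=\{i:a_i<L_i\}$, if it is nonempty, and singletons. All members of $\mathcal U$ have $s_i=\theta^{-1/4}=\min_js_j$. Each group $\mathcal S$ therefore has common parameters $s_{\mathcal S},\alpha_{\mathcal S},\beta_{\mathcal S}$.

The function $f_{\mathcal S}=\frac1n\sum_{i\in\mathcal S}F_i$ is $L_{\mathcal S}$-smooth, where $L_{\{i\}}=a_i/n$ for $i\notin\mathcal U$ and $L_{\mathcal U}=2L$. The last value follows from $f_{\mathcal U}=f-\frac1n\sum_{i\notin\mathcal U}F_i$. Since $L\min_js_j\le\mathcal H$,
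$$\sum_{\mathcal S}L_{\mathcal S}s_{\mathcal S}\le3\mathcal H. \tag{10}$$

The function $\tilde f_{\mathcal S}=\frac1n\sum_{i\in\mathcal S}\tilde F_i$ is the average of $f_{\mathcal S}$ over a ball of radius $\gamma_gs_{\mathcal S}$. It is $L_{\mathcal S}$-smooth, and $\|\nabla\tilde f_{\mathcal S}-\nabla f_{\mathcal S}\|\le L_{\mathcal S}\gamma_gs_{\mathcal S}$. Summing over groups proves the first claim.

Summation by parts in (6) gives
$$\tilde m_t-\nabla\tilde f(\bar x_t)=\sum_{\mathcal S}\sum_{k=0}^{t-1}\beta_{\mathcal S}^{t-k}\big(\nabla\tilde f_{\mathcal S}(\bar x_k)-\nabla\tilde f_{\mathcal S}(\bar x_{k+1})\big).$$
The communication step preserves averages, so $\bar x_{k+1}=\bar x_k-\eta\bar m_k$. The norm of the right side is thus at most $\sum_{k<t}\kappa_{t-k}\|\bar m_k\|$, where $\kappa_r=\eta\sum_{\mathcal S}L_{\mathcal S}\beta_{\mathcal S}^r$. By (3) and (10),
$$\sum_{r\ge1}\kappa_r\le\eta\sum_{\mathcal S}\frac{L_{\mathcal S}}{\alpha_{\mathcal S}}\le\frac13 .$$
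Young's convolution inequality proves the second claim. ∎

### 6.3 Auxiliary Results

This subsection constructs the hard instances. Hidden directions that must be found in order go back to Carmon et al. (2020). Zhou et al. (2026) use a different recursive construction to obtain long chains in low dimension. Charging information stage by stage appears in Xia and Yuan (2026), and the factor $d^2$ for one stage follows the idea of Shamir (2013). No result of these papers is assumed below.

**The tree.** Fix $J\ge1$ with $d\ge2J$, and split $x=(y_0,\dots,y_J)$. The blocks $y_1,\dots,y_J$ have dimension $d_1=\lfloor d/(2J)\rfloor$. The block $y_0$ has the remaining dimension $d_0\ge d/2$. Put $\varphi_j=\sqrt{1+\|y_j\|^2}$ and $\lambda_j=(3/2)^j$.

Take a complete binary tree with leaves at height $0$ and root at height $J$. Number its $N=2^{J+1}-1$ nodes in the order left subtree, node, right subtree, so the root has number $2^J$. The children of $v$ are $v^-$ and $v^+$; both are $\emptyset$ for a leaf. A node $v$ of height $j$ receives an independent uniformly random sign vector $\zeta_v$ in block $j$, scaled to unit length.

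**The function.** Fix nondecreasing $C^2$ functions $S,R_j,K$, with first and second derivatives bounded by an absolute constant, such that:

- $S=0$ on $(-\infty,1]$ and $S=1$ on $[2,\infty)$.
- $R_j=0$ on $(-\infty,0]$, $R_j'\le4$, $R_j'=4$ on $[\frac1{10},3\lambda_j]$, and $R_j'=0$ on $[4\lambda_j,\infty)$.
- $K=0$ on $(-\infty,-4]$, $K'\le1$, $K'=1$ on $[-3,-1]$, and $K'=0$ on $[0,\infty)$.

Thus $0\le R_j\le16\lambda_j$ and $0\le K\le4$. For $v$ of height $j$, define
$$\psi_v=\langle\zeta_v,y_j\rangle-\frac{\varphi_j}{10},\qquad p_v=S(\psi_v/\lambda_j),\qquad r_v=R_j(\psi_v),\qquad h_v=K(\langle\zeta_v,y_j\rangle-2\varphi_j).$$
Say that $x$ *touches* $v$ if $\psi_v(x)>0$. If it does not, then $p_v=r_v=0$. Also, $h_v=0$ whenever $\|y_j\|\ge4$.

Let $B_{-1}=4$ and $B_j=2B_{j-1}+16\lambda_j$, so $B_j\le72\cdot2^j$. For $\kappa\in[0,4]$, set $U_\emptyset[\kappa]=\kappa$ and
$$U_v[\kappa]=r_v+(1-p_v)\,U_{v^-}[h_v]+p_v\big(U_{v^+}[\kappa]+B_{j-1}\big). \tag{11}$$
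The hard function is
$$\Phi=\sum_{j=0}^J\varphi_j-U_{\rm root}[0].$$
By induction, $0\le U_v[\kappa]\le B_j$. Moreover, $U_v[\kappa]$ is affine in $\kappa$, with slope $\pi_v$ given by $\pi_\emptyset=1$ and $\pi_v=p_v\pi_{v^+}$.

**Lemma 7.** There is an absolute constant $C_1$ such that, for all choices of the $\zeta_v$:

(a) $\Phi(0)-\inf\Phi\le72\cdot2^J$, $\|\nabla\Phi\|\le C_12^{J/2}$, and $\|\nabla^2\Phi\|\le C_1$.

(b) If $\|\nabla\Phi(x)\|<1/100$, then $x$ touches the root.

(c) For each $k\le N$ there is a function $\Phi_k=\Phi_k^0-E_kh_k$ that equals $\Phi$ at every point touching no node $v\ge k$. The functions $\Phi_k^0$ and $E_k$ involve only $\zeta_1,\dots,\zeta_{k-1}$, and $0\le E_k\le1$.

*Proof.* **(a)** The gap bound follows from $0\le U_{\rm root}[0]\le B_J$, since each $\varphi_j$ is minimal at $0$.

Differentiate along a unit vector whose $j$-th block has norm $t_j$. For $v$ of height $j$,
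$$|r_v'|,|h_v'|\le Ct_j,\qquad |r_v''|,|h_v''|\le Ct_j^2,\qquad |p_v'|\le C/\lambda_j,\qquad |p_v''|\le C/\lambda_j^2 .$$
The last bound uses $\|\nabla^2\varphi_j\|\le1/\varphi_j$ and the fact that $\varphi_j\ge\lambda_j$ wherever $S'(\psi_v/\lambda_j)\neq0$.

Let $D_j$ and $M_j$ be the largest absolute first and second derivatives of $U_v[\kappa]$, over nodes $v$ of height $j$ and $\kappa\in\{0,h_1,\dots,h_N\}$. Then $D_{-1},M_{-1}\le C$. Since (11) takes a convex combination of the two children,
$$D_j\le D_{j-1}+C+\frac{CB_j}{\lambda_j},\qquad M_j\le M_{j-1}+Ct_j^2+\frac{CD_{j-1}}{\lambda_j}+\frac{CB_j}{\lambda_j^2}.$$
Hence $D_j\le C(4/3)^j$ and $M_J\le C+C\sum_j(t_j^2+(8/9)^j)\le C$. The sum $\sum_j\varphi_j$ has gradient norm at most $\sqrt{J+1}$ and Hessian norm at most $1$. Since $4/3<\sqrt2$, this proves (a).

**(b)** Walk down from the root. At a node $v$ of height $j$, turn left if $\psi_v<1/10$ and right if $\psi_v>3\lambda_j$. In these cases $p_v$ is identically $0$, respectively $1$, near $x$.

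Suppose the walk has reached $v$. Near $x$, the function $U_{\rm root}[0]$ is then $U_v[\kappa]$ plus a function of the higher blocks, and $\kappa$ also depends only on the higher blocks. Therefore
$$\nabla_{y_j}\Phi=\frac{y_j}{\varphi_j}-a\Big(\zeta_v-\frac{y_j}{10\varphi_j}\Big)-b\Big(\zeta_v-\frac{2y_j}{\varphi_j}\Big),$$
where
$$a=R_j'(\psi_v)+\lambda_j^{-1}S'(\psi_v/\lambda_j)\big(U_{v^+}[\kappa]+B_{j-1}-U_{v^-}[h_v]\big)\ge R_j'(\psi_v),$$
$$b=(1-p_v)\,\pi_{v^-}K'(\langle\zeta_v,y_j\rangle-2\varphi_j)\in[0,1].$$
Let $\tau=\langle\zeta_v,y_j\rangle/\varphi_j\in(-1,1)$. The component of this gradient along $\zeta_v$ is
$$\tau-a(1-\tau/10)-b(1-2\tau). \tag{12}$$
If $1/10\le\psi_v\le3\lambda_j$, then $a\ge4$, and (12) is at most $1-3.6+1<-1$. This contradicts the hypothesis. The walk therefore turns at every node it meets, including the leaf.

Suppose it ever turns left, and let $v$ be the last node where it does. Then $p_v=0$, $\pi_{v^-}=1$ and $\tau<0.2$. So (12) is at most $\tau-0.6b$, which forces $\tau>-0.01$.

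Let $y_j^\perp$ be the part of $y_j$ orthogonal to $\zeta_v$. The corresponding part of the gradient has norm at least $\|y_j^\perp\|/\varphi_j$, so this ratio is below $0.01$. Hence $\|y_j\|^2/\varphi_j^2\le0.0401$ and $\varphi_j\le1.03$.

The argument of $K'$ is now $\varphi_j(\tau-2)\in[-3,-1]$. Thus $b=1$ and (12) is at most $-0.4$, a contradiction. The walk always turns right, and in particular $x$ touches the root.

**(c)** Expand (11). The coefficient of $-h_v$ in $\Phi$ is $(1-p_v)\pi_{v^-}$ times one factor for each ancestor $w$. That factor is $p_w$ if $v$ lies in the right subtree of $w$, and $1-p_w$ otherwise.

For $v\ge2$, this coefficient contains $p_{v-1}$. Indeed, if $v$ is not a leaf, then $v-1$ is the rightmost leaf of its left subtree, so $p_{v-1}$ occurs in $\pi_{v^-}$. If $v$ is a leaf, then $v-1$ is an ancestor whose right subtree contains $v$.

Define $\Phi_k$ by replacing $p_v$ and $r_v$ with zero for all $v\ge k$. This removes every $h_v$ with $v>k$ and leaves the stated form. ∎

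**Lemma 8.** Suppose a randomized method chooses $x_1,\dots,x_Q$ adaptively and observes $\sqrt{\nu_q}\,\Phi(x_q)$ plus independent $\mathcal N(0,1)$ noise. The weights $\nu_q\ge0$ are fixed in advance. If
$$\sum_q\nu_q\le10^{-7}2^Jd^2,\qquad d\ge1000J\ln(8N(Q+1)),$$
then its output $x_{Q+1}$ satisfies $\|\nabla\Phi(x_{Q+1})\|\ge1/100$ with probability at least $3/8$.

*Proof.* Condition on the method's random seed.

**(i) A simulated oracle.** Keep a pointer $k$, initially $1$. On receiving $x_q$, increase $k$ for as long as $k\le N$ and $x_q$ touches node $k$. Then answer using $\Phi_k$, where $\Phi_{N+1}=\Phi$. Update the pointer at $x_{Q+1}$ as well.

While the pointer equals $k$, the simulation has used only $\zeta_1,\dots,\zeta_k$. The later vectors are therefore still independent and uniform. Let $\mathcal B$ be the event that some $x_q$ touches a node beyond its updated pointer. By Lemma 6(a),
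$$\Pr(\mathcal B)\le(Q+1)Ne^{-d_1/200}\le1/8.$$
Outside $\mathcal B$, Lemma 7(c) shows that the simulated and true runs coincide when they use the same noise. If in addition $\|\nabla\Phi(x_{Q+1})\|<1/100$, Lemma 7(b) shows that the pointer has passed the root. It has then passed all $2^{J-1}$ leaves of the left subtree.

**(ii) The cost of one leaf.** Put $\nu_*=10^{-5}d_0^2$. Call a leaf $k$ *cheap* if the pointer passes it and the queries answered with $\Phi_k$ have total weight at most $\nu_*$. We show that this has probability at most $1/4$.

Condition on $\zeta_1,\dots,\zeta_{k-1}$ and on the history when the pointer reaches $k$, during the processing of some $x_{q_0}$. At that moment $\zeta_k$ is uniform. Let $q_1\le Q+1$ be maximal with $\sum_{q_0\le q<q_1}\nu_q\le\nu_*$.

Consider the experiment that answers all queries $q_0\le q<q_1$ with $\Phi_k$, without moving the pointer. Let $Y$ be its answers. It agrees with the simulation until $k$ is touched. So if $k$ is cheap, one of the points $x_{q_0},\dots,x_{q_1}$ of this experiment touches $k$.

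Flipping coordinate $l$ of $\zeta_k$ changes $\Phi_k(x)$ by at most $2|y_{0,l}|/\sqrt{d_0}$, and changes nothing if $\|y_0\|\ge4$. The squared changes therefore sum to at most $64/d_0$. The chain rule for Gaussian observations and Lemma 6(b) give
$$I(\zeta_k;Y)\le\frac12\cdot\frac{\nu_*}2\cdot\frac{64}{d_0}=1.6\cdot10^{-4}d_0 .$$
If $\zeta_k$ and $Y$ were independent, the probability of touching $k$ would be at most $(Q+1)e^{-d_0/200}\le e^{-d_0/400}$. The hypothesis on $d$ gives $d_0\ge1500$. By Lemma 6(c), the true probability is at most $0.064+400\ln2/d_0\le1/4$.

**(iii) Counting.** The total weight is at most $2^{J-2}\nu_*$. If all $2^{J-1}$ leaves of the left subtree are passed, at least half of them must be cheap. By (ii) and Markov's inequality, this has probability at most $1/2$. Together with (i), a gradient below $1/100$ has probability at most $5/8$. ∎

The next lemma distributes $\Phi$ among the agents.

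**Lemma 9.** Let $0\le b_i\le L_i$ have mean $A\in(0,L]$. Suppose a method makes $Q$ queries, and its $q$-th query goes to an agent with $b_i^2/\sigma_i^2\le\iota_q$. Here the $\iota_q$ are fixed and sum to at most $\mathcal I$. Put $Z=\mathcal I\Delta^2/(d^2A^2)$.

If $Z\ge1$, $d\ge C\ln^2(2QZ)$ and $G\ge Cn\sqrt{L\Delta}$, then some instance satisfying Assumptions 1, 2 and 4, with independent Gaussian errors, has
$$\mathbb E\|\nabla f(x^{\rm out})\|^2\ge c\,(d^2A^5\Delta/\mathcal I)^{1/3}.$$

*Proof.* Take $J=\lceil\log_8(2000Z)\rceil$ and $\rho^2=C_1\Delta/(72A2^J)$. Let the errors be independent $\mathcal N(0,\sigma_i^2)$, and set
$$F_i(x)=\frac{b_i\rho^2}{C_1}\,\Phi\Big(\frac{x-x_0}\rho\Big).$$
By Lemma 7(a), $F_i$ is $b_i$-smooth, $f$ is $A$-smooth, and the gap is at most $\Delta$. Since $b_i\le nA$, we also have $\|\nabla F_i\|\le b_i\rho2^{J/2}\le n\sqrt{C_1L\Delta}\le G$.

An answer of agent $i$, divided by $\sigma_i$, has the form in Lemma 8 with weight at most $\nu_q=\iota_q\rho^4/C_1^2$. It can be simulated from an answer of weight exactly $\nu_q$ by rescaling and adding independent Gaussian noise. Moreover,
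$$\sum_q\nu_q\le\frac{d^2Z}{72^2\,4^J}\le10^{-7}2^Jd^2 .$$
The dimension condition of Lemma 8 holds for large enough $C$. Since $2^J\le2(2000Z)^{1/3}$, that lemma gives
$$\mathbb E\|\nabla f(x^{\rm out})\|^2\ge\frac38\Big(\frac{A\rho}{100C_1}\Big)^2\ge cA\Delta Z^{-1/3},$$
which is the claimed bound. This expectation averages over the $\zeta_v$, so some fixed choice of them also satisfies it. ∎

### 6.4 Proof of Theorems 1 and 2

**1) Proof of Theorem 1.** From $\alpha_i\le1$ and $\mathcal H\ge L\min_is_i$ we get $L\eta\le1/9$. Smoothness of $f$ and $\bar x_{t+1}=\bar x_t-\eta\bar m_t$ give
$$\|\nabla f(\bar x_t)\|^2\le\frac2\eta\big(f(\bar x_t)-f(\bar x_{t+1})\big)-\frac89\|\bar m_t\|^2+\|\bar m_t-\nabla f(\bar x_t)\|^2. \tag{13}$$
By (5) and (6),
$$\bar m_t-\nabla f(\bar x_t)=\bar z_t+o_t+\big(\tilde m_t-\nabla\tilde f(\bar x_t)\big)+\big(\nabla\tilde f(\bar x_t)-\nabla f(\bar x_t)\big),$$
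where
$$o_t=\frac1n\sum_i\sum_{k\le t}\alpha_i\beta_i^{t-k}\big(\nabla\tilde F_i(x_{i,k})-\nabla\tilde F_i(\bar x_k)\big).$$
Jensen's inequality and Lemma 1 give
$$\|o_t\|^2\le\frac{\ell^2}n\sum_i\sum_{k\le t}\alpha_i\beta_i^{t-k}\|x_{i,k}-\bar x_k\|^2 .$$
Since $\sum_{t\ge k}\alpha_i\beta_i^{t-k}\le1$, Lemma 3 yields $\sum_{t<T}\mathbb E\|o_t\|^2\le T\ell^2\chi$. With Lemmas 2 and 4,
$$\sum_{t<T}\mathbb E\|\bar m_t-\nabla f(\bar x_t)\|^2\le4T\big(V+\ell^2\chi+9\gamma_g^2\mathcal H^2\big)+\frac49\sum_{t<T}\mathbb E\|\bar m_t\|^2 .$$
Sum (13), take expectations and insert this bound. The terms in $\|\bar m_t\|^2$ have a negative total coefficient and can be dropped. Dividing by $T$ gives (7). ∎

**2) Proof of Theorem 2.** Let $s_*$ attain the maximum defining $\underline{\mathcal H}$. Put $b_i=a_i$ if $s_i\ge s_*$ and $b_i=0$ otherwise. Their mean is $A=A(s_*)\le L$, and
$$\sum_i\frac{b_i^2}{\sigma_i^2}=\sum_{i:\,s_i\ge s_*}\frac{a_i}{s_i^4}\le\frac{nA}{s_*^4}.$$
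List the $Q=nT$ queries by round and then by agent, and take $\mathcal I=nTA/s_*^4$. Then $Z=zT/d^2$ with $z=n\Delta^2/(As_*^4)$.

For $\tilde c\ge\max\{2n,z,1/z\}$, we have $Z\ge1$ and $2QZ\le T^4$. Lemma 9 therefore applies. It gives (9), because $A^5/\mathcal I=\underline{\mathcal H}^4/(nT)$.

For the comparisons, note that $\mathcal H=\int_0^{\max_is_i}A(s)\,ds$. Since $A(s)$ is nonincreasing, $\mathcal H\ge\underline{\mathcal H}$. The integral up to $\min_is_i$ equals $L\min_is_i\le\underline{\mathcal H}$. On the rest of the range, use $A(s)\le\underline{\mathcal H}/s$.

If all $L_i=L$, the $k$-th largest $s_i$ is at most $n\underline{\mathcal H}/(kL)$. Summing over $k$ gives $\mathcal H\le(1+\ln n)\underline{\mathcal H}$. ∎

### 6.5 Proof of Corollaries 1 and 2

**1) Proof of Corollary 1.** The stated parameters give $\eta=n\varepsilon^2/(d^2\mathcal H^4)$ and $V=27\varepsilon$. The first three terms of (7) sum to $146\varepsilon$. Condition (4) becomes
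$$\varepsilon\le\frac{9\Delta\mathcal H}{s_i},\qquad \varepsilon^2\le\frac{d^2\mathcal H^3s_i}{9n},\qquad \varepsilon\le\Big(\frac{\sigma_i\mathcal H}{Gs_i}\Big)^2\qquad\text{for all }i.$$
Since $\ell\le dG/\min_i\gamma_i$, the inequality $\ell^2\chi\le\varepsilon$ holds if
$$7200\,n^2G^2(G^2+27n\varepsilon)\,\varepsilon^2\le d^2\mathcal H^6\omega^2\delta^4\min_is_i^2 .$$
As $d\ge1$, all four conditions hold once $\varepsilon$ is below a threshold independent of $d$ and $T$. This is the condition $T\ge\tilde c\,d^2$, and (8) follows. Finally, $\chi=\mathcal O(\eta^2)=\mathcal O(T^{-4/3})$. ∎

**2) Proof of Corollary 2.** Let $\mu=\frac1n\sum_i\sigma_i^{2/5}$. Agent $i$ repeats each query $k_i=\lceil\sigma_i^{2/5}/\mu\rceil$ times and averages the answers. The averages satisfy Assumption 4 with variances $\sigma_i^2/k_i$. For these variances,
$$\mathcal H=\frac{L^{3/4}}n\sum_i\sigma_i^{1/2}k_i^{-1/4}\le L^{3/4}\mu^{5/4},$$
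so $\mathcal H^4\le L^3\sigma_{[2/5]}^2$. Since $\sum_ik_i\le2n$, Corollary 1 with $T=\lfloor Q/(8n)\rfloor$ gives the upper bound.

For the lower bound, order the agents so that $\sigma_1\ge\dots\ge\sigma_n$. Choose $k$ to maximize $(k/n)\sigma_k^{2/5}$. By the harmonic-sum argument used for Theorem 2, this maximum is at least $\mu/(1+\ln n)$.

Apply Lemma 9 with $b_i=L$ for $i\le k$, $b_i=0$ otherwise, and $\iota_q=L^2/\sigma_k^2$. This value of $\iota_q$ is valid whichever agent is queried. The conditions on $Z$ and $d$ follow as in Theorem 2. Since
$$\frac{A^5}{\mathcal I}=\frac{L^3}Q\Big(\frac kn\sigma_k^{2/5}\Big)^5\ge\frac{L^3\sigma_{[2/5]}^2}{Q(1+\ln n)^5},$$
the claim follows. ∎
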